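\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The Price of Curvature for Proximal Methods in Nonsmooth and Nonconvex Optimization on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many proximal steps are needed to find an $\epsilon$-critical point of $g_1+g_2-h$ on a Hadamard manifold with curvature at least $-\kappa$. Here $g_1$ is lower semicontinuous, $g_2$ has an $L$-Lipschitz gradient and $h$ is convex. Let $\Delta$ bound the initial gap, let $G$ bound the slope of $g_2-h$, and put $N=L\Delta/\epsilon^2$ and $\zeta=1+\sqrt\kappa\,G/L$. In Euclidean space $O(N)$ steps suffice, whatever $G$ is and whether or not $g_1$ is convex. Negative curvature destroys both features. For large $\zeta$ and small $\epsilon$, the optimal complexity is $\Theta(\zeta N)$, and the Riemannian proximal point method attains it. For convex $g_1$, a new accelerated method needs only $O(\sqrt\zeta\,N)$ steps, which is optimal when $\kappa\Delta\le L$. The lower bounds hold in hyperbolic space, for all randomized algorithms, even if $g_2=0$ and $h$ is known in advance.
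\end{abstract}

\noindent\textbf{MSC 2020:} 90C26; 90C60; 49Q99

\section{Introduction}

This paper concerns the complexity of the problem
\begin{equation}\label{prob}
\min_{x\in\M}\{f(x):=g_1(x)+g_2(x)-h(x)\}
\end{equation}
on a Hadamard manifold $\M$. The function $g_1$ is proper and lower semicontinuous and is accessed through its proximal map. The function $g_2$ has an $L$-Lipschitz gradient, and $h$ is convex. Special cases include difference-of-convex (DC) programming and smooth minimization over a closed set.

In Euclidean space, An and Nam \cite{AN} studied a proximal method for \eqref{prob}. Its descent inequality yields an approximately critical point, in the sense of \cite{SS}, after $O(N)$ steps. Here $N=L\Delta/\epsilon^2$ and $\Delta\ge f(x^0)-\inf f$. Neither the convexity of $g_1$ nor the size of the subgradients of $h$ enters this bound.

On Hadamard manifolds, Souza and Oliveira \cite{SO} introduced the proximal method for DC functions. Methods with other subproblems appear in \cite{BFSS,FGLNZ}. Our starting point is the work of Amaral, Bortoloti, Lopes and Silva \cite{ABLS}, whose Riemannian proximal point method (R-PPM) allows a nonconvex $g_1$. They show that only $O(\epsilon^{-2})$ steps are longer than $\epsilon$, with a constant that does not involve the curvature. A short step, however, is not by itself a certificate of criticality.

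Bounds on a true residual are free of curvature for smooth unconstrained problems \cite{BAC}, but the known bound for the proximal gradient method is not \cite{BJJP}. Likewise, the bounds of Mart\'inez-Rubio, Roux, Criscitiello and Pokutta \cite{MRCP} for projected gradient methods on strongly convex problems are linear in a quantity equivalent to
\[
\zeta=1+\sqrt\kappa\,G/L .
\]
Here $-\kappa$ is a lower curvature bound and $G$ bounds the slope of the linearized part. The lower bounds that involve curvature \cite{HM,CB1,CB2,C,Wu} concern first-order oracles for convex functions, on domains much larger than $\kappa^{-1/2}$. They do not say whether a proximal method for \eqref{prob} has to pay for curvature, or how much.

We answer this question. Suppose that $\zeta$ exceeds an absolute constant and that $\epsilon$ is small. Then the optimal worst-case number of proximal calls, uniformly in the dimension, is
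\[
\Theta(\zeta N)\ \text{ for lower semicontinuous } g_1,
\qquad
\Theta(\sqrt\zeta\,N)\ \text{ for convex } g_1 .
\]
The second lower bound, and only that one, requires $\kappa\Delta\le L$. There are three consequences.
\begin{itemize}
\item R-PPM, stopped by a residual test, is optimal for the class of \cite{ABLS}. It does not need to know $\kappa$ or $G$.
\item Accelerated variants, proposed as future work in \cite{ABLS}, cannot improve the order of complexity on that class, but they do improve it when $g_1$ is convex. Thus the convexity of $g_1$ is worth a factor $\sqrt\zeta$.
\item Under the assumptions of \cite{ABLS} alone, which do not bound $G$, no algorithm finds $\epsilon$-critical points in hyperbolic space with a dimension-free number $O(\epsilon^{-2})$ of proximal calls.
\end{itemize}

The reason is that hyperbolic spheres never become flat: their principal curvatures exceed $\sqrt\kappa$. A proximal call that produces a subgradient of length $G$ therefore acts, orthogonally to that subgradient, like a Euclidean call with parameter at least $\sqrt\kappa\,G$. This happens whatever parameter the algorithm asked for.

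Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:rppm} analyzes R-PPM, and Section~\ref{sec:acc} presents the accelerated method. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Let $\M$ be a finite-dimensional Hadamard manifold with sectional curvature in $[-\kappa,0]$. We write $d$ for the distance and $\Gamma_{x,y}:T_y\M\to T_x\M$ for parallel transport along the geodesic. The symbols $\partial$ and $\partial^L$ denote the convex and the limiting subdifferential, and $\mathcal I_\Omega$ is the indicator function of $\Omega$. All constants in $O(\cdot)$ are absolute.

The function $\rho_z=\frac12d^2(\cdot,z)$ has gradient $-\exp_x^{-1}z$ at $x$. By the Hessian comparison theorem \cite{Sakai}, with $t=\sqrt\kappa\,d(x,z)$,
\begin{equation}\label{hess}
I\preceq\Hess\rho_z(x)\preceq (t\coth t)\,I\preceq\min\{1+t,\,1+t^2/3\}\,I .
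\end{equation}
We use the following standard consequence; compare \cite{Karcher}.

\begin{lemma}\label{lem:log}
For $x,y,z\in\M$ and $R=\max\{d(x,z),d(y,z)\}$,
\[
\big\|\Gamma_{x,y}\exp_y^{-1}z-\exp_x^{-1}z+\exp_x^{-1}y\big\|\le\tfrac\kappa3R^2\,d(x,y).
\]
\end{lemma}
\begin{proof}
Let $\gamma:[0,1]\to\M$ be the geodesic from $x$ to $y$. The field $t\mapsto\exp_{\gamma(t)}^{-1}z+t\gamma'(t)$ has covariant derivative $(I-\Hess\rho_z)\gamma'$. Since $d(\gamma(t),z)\le R$, it suffices to integrate and use \eqref{hess}.
\end{proof}

In \eqref{prob}, $h$ is finite and convex, and $L>0$ is any Lipschitz constant of $\grad g_2$. We make three assumptions.
\begin{itemize}
\item[(A1)] The set $\prox_\lambda(z):=\arg\min(g_1+\lambda\rho_z)$ is nonempty for all $z\in\M$ and $\lambda>0$.
\item[(A2)] The initial point satisfies $f(x^0)-\inf f\le\Delta$.
\item[(A3)] $\|w-\grad g_2(x)\|\le G$ for all $x\in\M$ and $w\in\partial h(x)$.
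\end{itemize}
The upper bounds use (A3) only where $f\le f(x^0)$. We put
\[
N:=L\Delta/\epsilon^2,\qquad \zeta:=1+\sqrt\kappa\,G/L .
\]

If $y\in\prox_\lambda(z)$, then $\lambda\exp_y^{-1}z\in\partial^Lg_1(y)$. If $w\in\partial h(x)$ and $p=w-\grad g_2(x)$, then the convexity of $h$ and the descent lemma for $g_2$ give
\begin{equation}\label{model}
f(\exp_xa)-f(x)\le g_1(\exp_xa)-g_1(x)-\langle p,a\rangle+\tfrac L2\|a\|^2
\end{equation}
for $x\in\dom g_1$ and $a\in T_x\M$.

A point $x$ is critical if $\partial^Lg_1(x)+\grad g_2(x)$ meets $\partial h(x)$. As in Euclidean DC programming \cite{SS}, the approximate notion allows the subgradient of $h$ to be taken at a nearby point.

\begin{definition}
A point $x\in\dom g_1$ is \emph{$\epsilon$-critical} if there are $y\in\M$, $u\in\partial^Lg_1(x)$ and $w\in\partial h(y)$ such that
\[
d(x,y)\le\epsilon/L,\qquad\|u+\grad g_2(x)-\Gamma_{x,y}w\|\le\epsilon .
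\]
\end{definition}

If $\grad h$ is $L$-Lipschitz, this implies that $\partial^Lf(x)$ contains a vector of norm at most $2\epsilon$.

An \emph{algorithm} knows $\M$, $x^0$ and the parameters above. It may be randomized, and it has unlimited access to $g_2$ and $h$. It learns about $g_1$ through \emph{proximal calls}: it chooses any $(z,\lambda)$ and receives a point of $\prox_\lambda(z)$, together with the value of $g_1$ there. At the end it outputs a point of $\M$.

Dividing $f$ by $L$ reduces matters to $L=1$. If $\kappa>0$, we may then multiply distances by $\sqrt\kappa$ and $f$ by $\kappa$, which gives $L=\kappa=1$. Together these scalings preserve $N$, $\zeta$ and approximate criticality. They turn $(G,\epsilon,\Delta)$ into $(\sqrt\kappa\,G/L,\ \sqrt\kappa\,\epsilon/L,\ \kappa\Delta/L)$.

\section{The Riemannian Proximal Point Method}\label{sec:rppm}

The following is the iteration of \cite{ABLS}, with a different stopping test.

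\medskip\hrule\smallskip\noindent\textbf{Algorithm R-PPM}\smallskip\hrule
\begin{itemize}
\item[] \textbf{Step 0.} Choose parameters $\lambda_k\in[2L,2L\zeta]$, for instance $\lambda_k=2L$. Set $k:=0$.
\item[] \textbf{Step 1.} Take $w^k\in\partial h(x^k)$ and $z^k:=\exp_{x^k}\big((w^k-\grad g_2(x^k))/\lambda_k\big)$.
\item[] \textbf{Step 2.} Take $x^{k+1}\in\prox_{\lambda_k}(z^k)$ and $u^{k+1}:=\lambda_k\exp_{x^{k+1}}^{-1}z^k$.
\item[] \textbf{Step 3.} Output $x^{k+1}$ if $d(x^{k+1},x^k)\le\epsilon/L$ and
\[
\|u^{k+1}+\grad g_2(x^{k+1})-\Gamma_{x^{k+1},x^k}w^k\|\le\epsilon .
\]
Otherwise increase $k$ by one and go to Step 1.
\end{itemize}
\hrule\medskip

For $\lambda_k=2L$, bounding the residual by the step length would give complexity of order $\zeta^2N$. We instead bound it by the linearization error of $\lambda_k\rho_{z^k}$.

\begin{theorem}\label{thm:rppm}
If $\sqrt\kappa\,\zeta\epsilon\le L$, then R-PPM outputs an $\epsilon$-critical point after at most $200\,\zeta N+1$ proximal calls.
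\end{theorem}
\begin{proof}
Let $L=1$. Fix $k$ and write $x,x^+,u,z,\lambda$ for $x^k,x^{k+1},u^{k+1},z^k,\lambda_k$. Put $p=w^k-\grad g_2(x)$, $a=\exp_x^{-1}x^+$ and $\psi=\lambda\rho_z$. Then $\grad\psi(x)=-p$ and $\grad\psi(x^+)=-u$. By \eqref{hess},
\[
B:=\psi(x^+)-\psi(x)+\langle p,a\rangle\ge\tfrac\lambda2\|a\|^2\ge\|a\|^2 .
\]
The minimality of $x^+$ and \eqref{model} give $f(x)-f(x^+)\ge B-\frac12\|a\|^2\ge B/2$. By (A2), it suffices to show that the method stops whenever $B\le\epsilon^2/(100\zeta)$.

In that case $\|a\|\le\epsilon/(10\sqrt\zeta)$. Let $v\in T_{x^+}\M$ have norm $\varrho=\epsilon/(10\zeta)$, and let $q=\exp_{x^+}v$. The geodesic from $x^+$ to $q$ stays within $G/\lambda+\epsilon/5$ of $z$. Along it, \eqref{hess} gives
\[
\|\Hess\psi\|\le\lambda+\sqrt\kappa\,G+\lambda\sqrt\kappa\,\epsilon/5\le4\zeta .
\]
Together with the convexity of $\psi$, this yields
\[
\psi(x)-\langle p,\exp_x^{-1}q\rangle\le\psi(q)\le\psi(x^+)-\langle u,v\rangle+2\zeta\varrho^2 .
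\]
By Lemma~\ref{lem:log}, $\exp_x^{-1}q=a+\Gamma_{x,x^+}v+e$ with $\|e\|\le\kappa\epsilon^3/(750\,\zeta^{3/2})$. Hence
\[
\langle\Gamma_{x,x^+}u-p,\ \Gamma_{x,x^+}v\rangle\le B+2\zeta\varrho^2+G\|e\| .
\]
We maximize over $v$, divide by $\varrho$ and use $\kappa G\epsilon\le1$. This gives
\[
\|\Gamma_{x,x^+}u-p\|\le\frac\epsilon{10}+\frac\epsilon5+\frac\epsilon{75}<\frac\epsilon2 .
\]
The residual in Step 3 exceeds this quantity by at most $\|a\|\le\epsilon/10$, so the method stops.
\end{proof}

For $\kappa=0$ the proof does not use (A3), and it gives the Euclidean bound $200N+1$.

\section{Accelerated R-PPM}\label{sec:acc}

In this section $g_1$ is convex and $\kappa>0$. We normalize to $L=\kappa=1$, so that $\zeta=1+G$.

We freeze the linearization of $g_2-h$ and minimize the resulting model by an accelerated sequence of short proximal steps. The ingredients are Nesterov's estimate sequences \cite{Nesterov}, the relative error criterion of Monteiro and Svaiter \cite{MS}, and the two-loop structure of Euclidean methods such as \cite{KMM}. The geometric point is that a proximal parameter of order $\zeta$ makes the effect of curvature a small \emph{relative} error. Put
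\[
\mu=16\zeta,\qquad\theta=\mu^{-1/2},\qquad J=\lceil2/\theta\rceil,\qquad r=\epsilon/25,\qquad\tau=r^2/(8\mu).
\]
We assume that $\zeta^2\epsilon\le c$ for a sufficiently small absolute constant $c>0$.

Fix a center $x\in\dom g_1$ and $w\in\partial h(x)$, and let $p=w-\grad g_2(x)$. On $T_x\M$ define
\[
\Psi(a)=g_1(\exp_xa)-g_1(x)-\langle p,a\rangle+\|a\|^2,\qquad E(a)=\tfrac12\|a\|^2-\Psi(a).
\]
By \eqref{model} and the convexity of $g_1$ along geodesics through $x$,
\begin{equation}\label{ray}
f(\exp_xa)\le f(x)-E(a),\qquad \Psi(ta)\le t\Psi(a)-t(1-t)\|a\|^2\quad(0<t\le1).
\end{equation}
The \emph{step from} $b\in T_x\M$ makes one proximal call and computes
\begin{gather*}
y=\exp_xb,\qquad z=\exp_y\big(\Gamma_{y,x}(p-2b)/\mu\big),\qquad y^+\in\prox_\mu(z),\qquad u=\mu\exp_{y^+}^{-1}z,\\
a=\exp_x^{-1}y^+,\qquad \xi=\Gamma_{x,y^+}u-p+2a .
\end{gather*}
It returns $(a,\xi)$. Note that $u\in\partial g_1(y^+)$.

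\begin{lemma}\label{lem:step}
Let $(a,\xi)$ be returned by the step from $b$, where $\|b\|\le r$.
\begin{enumerate}
\item[(a)] If $\|a\|>8r$, then $\Psi(a)\le0$.
\item[(b)] If $\|a\|\le8r$, then $\Psi(q)\ge\Psi(a)+\langle\xi,q-a\rangle+\|q-a\|^2-\tau$ whenever $\|q\|\le8r$.
\item[(c)] If $\|a\|\le8r$ and $\|\xi\|>r$, then $\langle\xi,b-a\rangle\ge\frac3{4\mu}\|\xi\|^2$.
\item[(d)] If $\|a\|\le8r$ and $\|\xi\|\le r$, then $\exp_xa$ is $\epsilon$-critical.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $d(y,z)\le(G+2r)/\mu\le1/16$. Lemma~\ref{lem:log} therefore gives $\|\mu\exp_x^{-1}z-p\|\le2\mu r$. By the minimality of $y^+$ and the strong convexity of $\rho_z$,
\[
g_1(y^+)-g_1(x)\le\mu\langle\exp_x^{-1}z,a\rangle-\tfrac\mu2\|a\|^2 .
\]
Hence $\Psi(a)\le\mu\|a\|(2r-\|a\|/4)$, which proves (a).

From now on $\|a\|\le8r$. Then $d(y^+,z)\le1/4$ and $\|u\|\le\mu/4$.

(b) By convexity, $g_1(\exp_xq)\ge g_1(y^+)+\langle u,\exp_{y^+}^{-1}\exp_xq\rangle$. By Lemma~\ref{lem:log},
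\[
\Gamma_{x,y^+}\exp_{y^+}^{-1}\exp_xq=q-a+O(r^3).
\]
This gives the claim with error $O(\mu r^3)$. The error is at most $\tau$ because $\mu^2r=O(c)$.

(c) Let $v\in T_{y^+}\M$ have norm $r$. By Lemma~\ref{lem:log}, both $\Gamma_{x,y}\Gamma_{y,y^+}v$ and $\Gamma_{x,y^+}v$ equal $\exp_x^{-1}\exp_{y^+}v-a+O(r^3)$. Thus
\[
\|\Gamma_{x,y}\Gamma_{y,y^+}-\Gamma_{x,y^+}\|=O(r^2).
\]
The same lemma gives $\Gamma_{x,y}\exp_y^{-1}y^+=a-b+O(r^3)$ and
\[
\big\|\Gamma_{y,y^+}u-\Gamma_{y,x}(p-2b)+\mu\exp_y^{-1}y^+\big\|\le\tfrac\mu{48}\,d(y,y^+).
\]
Combining these three estimates, we find that $e:=\xi-\mu(b-a)$ satisfies
\[
\|e\|\le\big(2+\tfrac\mu{48}\big)\|b-a\|+O(\mu r^2)\le\tfrac16\big(\|\xi\|+\|e\|\big)+\tfrac1{24}\|\xi\| .
\]
So $\|e\|\le\|\xi\|/4$, and (c) follows.

(d) We have $d(y^+,x)\le8r\le\epsilon$ and $\|u+\grad g_2(y^+)-\Gamma_{y^+,x}w\|\le\|\xi\|+3\|a\|\le\epsilon$.
\end{proof}

The lemma leads to the following method.

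\medskip\hrule\smallskip\noindent\textbf{Algorithm Acc-RPPM}\smallskip\hrule
\begin{itemize}
\item[] \textbf{Step 0.} Set $x:=x^0$.
\item[] \textbf{Step 1.} Take $w\in\partial h(x)$ and $p:=w-\grad g_2(x)$. Set $a_0:=s_0:=0\in T_x\M$ and $j:=0$.
\item[] \textbf{Step 2.} Let $(a,\xi)$ be returned by the step from $b_j:=(1-\theta)a_j+\theta s_j$.
\item[] \textbf{Step 3.} If $\|a\|\le8r$ and $\|\xi\|\le r$, output $\exp_xa$.
\item[] \textbf{Step 4.} If $j<J$ and $E(a)\ge r^2/8$, set $x:=\exp_xa$ and go to Step 1.
\item[] \textbf{Step 5.} Set $a_{j+1}:=a$ and $s_{j+1}:=(1-\theta)s_j+\theta(a-\xi/2)$. Increase $j$ by one and go to Step 2.
\end{itemize}
\hrule\medskip

\begin{theorem}\label{thm:acc}
There is an absolute constant $c>0$ with the following property. If $g_1$ is convex and $\sqrt\kappa\,\zeta^2\epsilon\le cL$, then Acc-RPPM outputs an $\epsilon$-critical point after
\[
O\big(\sqrt\zeta\,(N+\log2\zeta)\big)
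\]
proximal calls and $O(N+1)$ evaluations of $\grad g_2$ and of a subgradient of $h$.
\end{theorem}
\begin{proof}
Fix a center $x$. Let $\phi_0(q)=\|q\|^2$. Whenever Step 5 is reached, let
\[
\phi_{j+1}(q)=(1-\theta)\phi_j(q)+\theta\big(\Psi(a)+\langle\xi,q-a\rangle+\|q-a\|^2\big).
\]
Then $\phi_j(q)=\phi_j^*+\|q-s_j\|^2$, where $\phi_j^*=\min\phi_j$. Put $\gamma_j=(1-\theta)^j$. We claim that each $a_j$ with $j\ge1$ satisfies
\begin{gather}
\phi_j^*\ge\Psi(a_j)+2\tau,\qquad \phi_j(q)\le\gamma_j\|q\|^2+(1-\gamma_j)\Psi(q)+\tau\quad(\|q\|\le8r),\label{inv1}\\
E(a_j)\le r^2/2.\label{inv2}
\end{gather}

We first record two consequences. Taking $q=0$ in \eqref{inv1} gives $\Psi(a_j)\le-\|s_j\|^2$. With \eqref{inv2}, this shows that $a_j$, $s_j$ and $b_j$ have norm at most $r$. The same is trivially true for $j=0$.

Next suppose that $a_J$ has been generated and satisfies \eqref{inv1}. We show that then
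\begin{equation}\label{trap}
\Psi(a')\le0\ \Longrightarrow\ E(a')\le r^2/2\qquad(a'\in T_x\M).
\end{equation}
Step 4 gives $-\Psi(a_J)\le E(a_J)<r^2/8$. So \eqref{inv1} yields
\[
-(1-\gamma_J)\Psi(q)\le r^2/8+\gamma_J\|q\|^2\qquad(\|q\|\le8r).
\]
Let $\Psi(a')\le0$ and $\|a'\|\le8r$, and take $q=a'/2$. Then $\|q\|^2\le E(a')/2$, and $-\Psi(q)\ge E(a')/2$ by \eqref{ray}. Since $\gamma_J\le1/4$, we obtain $E(a')\le r^2/2$, and in particular $\|a'\|\le r$. A vector with $\Psi(a')\le0$ and $\|a'\|>8r$ cannot exist, because by \eqref{ray} its positive multiple of norm $8r$ would also have $\Psi\le0$. This proves \eqref{trap}.

We now prove the claim by induction. Suppose that it holds up to index $j$ and that Step 5 is reached with $(a,\xi)$. If $\|a\|>8r$, then Lemma~\ref{lem:step}(a) gives $\Psi(a)\le0$ and $E(a)>32r^2$. This contradicts Step 4 if $j<J$, and \eqref{trap} if $j\ge J$. Hence $\|a\|\le8r$, and $\|\xi\|>r$ by Step 3.

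Lemma~\ref{lem:step}(b) gives the second inequality of \eqref{inv1} for $j+1$. It also gives
\[
\phi_j^*\ge\Psi(a_j)\ge\Psi(a)+\langle\xi,a_j-a\rangle-\tau .
\]
We drop the term $\theta\|q-a\|^2$ from $\phi_{j+1}$, minimize over $q$, and use Lemma~\ref{lem:step}(c):
\begin{align*}
\phi_{j+1}^*&\ge(1-\theta)\phi_j^*+\theta\Psi(a)+\theta\langle\xi,s_j-a\rangle-\frac{\theta^2\|\xi\|^2}{4(1-\theta)}\\
&\ge\Psi(a)+\langle\xi,b_j-a\rangle-\frac{\|\xi\|^2}{3\mu}-\tau
\ \ge\ \Psi(a)+\frac{5r^2}{12\mu}-\tau\ \ge\ \Psi(a)+2\tau .
\end{align*}
So \eqref{inv1} holds for $j+1$, and therefore $\Psi(a)\le0$. Now \eqref{inv2} follows from Step 4 if $j<J$, and from \eqref{trap} otherwise. The claim is proved.

Taking $q=a_j$ in \eqref{inv1} gives
\[
\tau\le\gamma_j\big(\|a_j\|^2-\Psi(a_j)\big)\le2\gamma_jE(a_j)\le\gamma_jr^2 .
\]
Hence $j\le\sqrt\mu\log(8\mu)$, so every inner loop ends. By \eqref{ray}, each change of center decreases $f$ by at least $r^2/8$. There are thus at most $5000N$ changes, and each costs at most $J=O(\sqrt\zeta)$ calls. The last center costs at most $\sqrt\mu\log(8\mu)+1$ calls. The output is $\epsilon$-critical by Lemma~\ref{lem:step}(d).
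\end{proof}

\section{Lower Bounds in Hyperbolic Space}\label{sec:low}

All our hard instances have $g_2=0$ and $g_1=\mathcal I_\Omega$ with $\Omega$ compact. A proximal call then returns a nearest point of $\Omega$, whatever $\lambda$ is.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let $\kappa>0$, $\zeta\ge1/c$, $N\ge1/c$ and $\sqrt\kappa\,\zeta\epsilon\le cL$. In each case below there are a hyperbolic space of curvature $-\kappa$, a point $x^0$, a convex $G$-Lipschitz function $h$, and a finite family of compact sets $\Omega\ni x^0$, such that every $f=\mathcal I_\Omega-h$ satisfies (A1)--(A3). Every algorithm that makes at most $K$ proximal calls fails, with probability at least $2/3$, to output an $\epsilon$-critical point for some member of the family.
\begin{enumerate}
\item[(a)] The sets $\Omega$ are smooth arcs, and $K=c\,\zeta N$.
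\item[(b)] The sets $\Omega$ are convex, and $K=c\sqrt\zeta\,N\min\{1,L/(\kappa\Delta)\}$.
\end{enumerate}
\end{theorem}

We normalize to $L=\kappa=1$. Thus $G$ and $\Delta/\epsilon^2$ are large, and $G\epsilon$ is small. In this section $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. The formulas for the models of hyperbolic space can be found in \cite{Ratcliffe}.

\subsection{Two Auxiliary Results}

As in \cite{CB2}, distances to hyperplanes replace affine functions. Our sets lie in a thin layer where $h$ is steep but has a bounded Hessian, so no kink of $h$ is exploited.

\begin{lemma}\label{lem:layer}
Let $H$ be a half-space, and let $h=G'd(\cdot,H)+\beta$, where $0\le G'\le G$ and $\beta$ is zero or a Busemann function. Suppose that $x$ is $\epsilon$-critical for $\mathcal I_\Omega-h$ and that $\frac1{2G}\le d(x,H)\le\frac2G$. Then $\|u-\grad h(x)\|\le5\epsilon$ for some $u\in\partial^L\mathcal I_\Omega(x)$.
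\end{lemma}
\begin{proof}
On the closed ball of radius $\epsilon$ about $x$ we have $0<d(\cdot,H)\le3/G$. There the Hessian of $d(\cdot,H)$ has norm $\tanh d(\cdot,H)$, and that of $\beta$ has norm at most $1$. So $\grad h$ is $4$-Lipschitz on this ball.
\end{proof}

We hide directions at random, following \cite{WS,CDHS1}. Split $\R^{mT}$ into $T$ blocks of $m$ coordinates. Let $e_1,\dots,e_T$ be independent, with $e_j$ uniform among the standard basis vectors of block $j$. The set $\Omega$ will depend on $e_1,\dots,e_T$. We write $P(z)$ for the nearest point returned on the query $z$.

\begin{lemma}\label{lem:hide}
Let $0\le k_1<\dots<k_Q<T$, $\gamma>0$ and $m\ge3Q/\gamma^2$. Suppose that, for each $k\in\{k_1,\dots,k_Q\}$ and each $z$, there are a vector $v=v(z,e_1,\dots,e_k)$ with $|v|\le1$ and a point $P_k=P_k(z,e_1,\dots,e_{k+1})$ such that
\begin{equation}\label{hide}
\max_{j>k}|\langle v,e_j\rangle|\le\gamma\ \Longrightarrow\ P(z)=P_k\text{ and }P(z)\text{ is not $\epsilon$-critical}.
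\end{equation}
Then every algorithm with fewer than $Q$ calls fails with probability at least $2/3$ for some choice of $e_1,\dots,e_T$.
\end{lemma}
\begin{proof}
Condition on the randomness of the algorithm. After adding dummy queries, regard the output as query number $Q$. Consider the fictitious run in which query $z_i$ is answered by $P_{k_i}$. In that run $z_i$, and hence the corresponding $v$, depends only on $e_1,\dots,e_{k_i}$. Therefore $\sum_{j>k_i}\langle v,e_j\rangle^2$ has expectation at most $1/m$.

By Markov's inequality, with probability at least $1-Q/(m\gamma^2)\ge2/3$ the premise of \eqref{hide} holds for all $i$. In that event the fictitious run is the real one. The output is then not $\epsilon$-critical, since an $\epsilon$-critical point lies in $\Omega$ and is its own nearest point. Averaging completes the proof.
\end{proof}

\subsection{Nonconvex Sets}

\begin{proof}[Proof of Theorem~\ref{thm:low}(a)]
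We use the half-space model, with points $(X,t)$, where $X=(\sigma,Y)\in\R\times\R^{mT}$ and $t>0$. Let
\[
h=(G-1)\arsinh(\sigma^+/t)-\log t .
\]
The first term is $G-1$ times the distance to $\{\sigma\le0\}$, and the second is a Busemann function. So $h$ is convex and $G$-Lipschitz.

\emph{The arc.} Fix a smooth $1$-periodic function $s$ such that
\[
\tfrac1G\le s\le\tfrac2G,\qquad-\tfrac1{2G}\le s'\le\tfrac14,\qquad s'=\tfrac14\ \text{ on }[0,\tfrac1G].
\]
Put $\delta=(400\epsilon)^2$, so that $2\delta\le1/(2G)$. Divide $[0,1/G]$ into equal \emph{short} cells of length in $[\delta/G^2,2\delta/G^2]$. Divide $[1/G,1]$ into equal \emph{long} cells of length in $[\delta,2\delta]$. Extend this partition periodically, and call its points $0=\tau_0<\tau_1<\cdots$. Write $\delta_j=\tau_j-\tau_{j-1}$, $t_j=e^{-\tau_j}$ and $\eta_j=2t_{j-1}\sqrt{\delta_j}$.

Let $\bar\tau=\Delta/(4G)$ if $\Delta<2$, and $\bar\tau=\lfloor\Delta\rfloor$ otherwise. Let $T$ be the first index with $\tau_T\ge\bar\tau$. Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. We let $\Omega$ be the arc
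\[
x(\tau)=\Big(e^{-\tau}s(\tau),\ \sum_{j=1}^T\eta_j\,\chi\Big(\frac{\tau-\tau_{j-1}}{\delta_j}\Big)e_j,\ e^{-\tau}\Big),\qquad0\le\tau\le\bar\tau,
\]
and we put $x^0=x(0)$. The oracle returns the nearest point with the smallest $\tau$.

\emph{Critical points.} The derivative of $h(x(\tau))$ is $1+(G-1)s'/\sqrt{1+s^2}$. It is at least $1/2$ everywhere, and it lies in $[G/5,G]$ on short cells. In particular (A2) holds; for $\Delta\ge2$ this uses the periodicity of $s$.

On cell $j$ the hyperbolic speed of $x(\tau)$ is at most $8\delta_j^{-1/2}$. So $h$ increases along $\Omega$ at rate at least $\sqrt\delta/40=10\epsilon$ per unit length. For $\tau<\bar\tau$, every element of $\partial^L\mathcal I_\Omega(x(\tau))$ has a nonpositive component along $x'(\tau)$. By Lemma~\ref{lem:layer}, no point other than $x(\bar\tau)$ is $\epsilon$-critical.

\emph{Checkpoints.} Call $k$ a checkpoint if $\tau_{k+1}\le\bar\tau$ and the fractional part of $\tau_k$ is at most $1/(2G)$. There are at least $Q=\lfloor G\Delta/(8\delta)\rfloor$ checkpoints.

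Fix a checkpoint $k$ and $\tau\in[\tau_{k+1},\bar\tau]$. Write $x(\tau)=(X,t)=(\sigma,Y,t)$ and $x(\tau_k)=(X_k,t_k)=(\sigma_k,Y_k,t_k)$, and let $b=t_k-t>0$. Choose $l$ with $\tau\in[\tau_l,\tau_{l+1})$. Then $\delta_{l+1}\le\tau_l-\tau_k$. Indeed, if cell $l+1$ is short, then $\delta_{l+1}=\delta_{k+1}$, and if it is long, then $\tau_l-\tau_k\ge1/(2G)\ge2\delta$. Hence $\tau-\tau_k\le2(\tau_l-\tau_k)$, and
\begin{equation}\label{spread}
|Y-Y_k|^2\ge\sum_{j=k+1}^l\eta_j^2\ge4\int_{\tau_k}^{\tau_l}e^{-2u}\,du=2t_k^2\big(1-e^{-2(\tau_l-\tau_k)}\big)\ge2t_kb .
\end{equation}
Moreover $|\sigma-\sigma_k|\le b/2$, because $|d\sigma/dt|=|s-s'|\le1/2$ along the arc.

\emph{The oracle.} Let $z=(Z,z_t)$ with $Z=(z_\sigma,z_Y)$. Put $\rho=|X_k-Z|$ and $v=(Y_k-z_Y)/\rho$, with $v=0$ if $\rho=0$. Let
\[
\gamma=\min_{j\le T}(t_{j-1}-t_j)\Big/\Big(2\sum_{j\le T}\eta_j\Big).
\]
If the premise of \eqref{hide} holds, then $|\langle Y-Y_k,Y_k-z_Y\rangle|\le\rho b/2$. Therefore $|\langle X-X_k,X_k-Z\rangle|\le\rho b$. Now consider
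\[
\Phi(X,t):=2z_t\cosh d\big((X,t),z\big)=\big(|X-Z|^2+t^2+z_t^2\big)/t .
\]
Expanding, and then using \eqref{spread}, we get
\begin{align*}
t\big(\Phi(X,t)-\Phi(X_k,t_k)\big)&=|X-X_k|^2+2\langle X-X_k,X_k-Z\rangle+(\rho^2+z_t^2)\frac b{t_k}-tb\\
&>t_kb-2\rho b+\rho^2b/t_k\ \ge\ 0 .
\end{align*}
So every nearest point of $\Omega$ to $z$ has parameter below $\tau_{k+1}$. That part of the arc depends only on $e_1,\dots,e_{k+1}$, and it contains no $\epsilon$-critical point. Thus \eqref{hide} holds at every checkpoint. Since $Q$ is of order $\zeta N$, Lemma~\ref{lem:hide} finishes the proof.
\end{proof}

\subsection{Convex Sets}

We first construct a convex function on $\R^{mT}$. It alternates blocks of Nemirovski's maximum of shifted coordinates \cite{NY} with single ``gate'' coordinates. The idea of joining long convex blocks by short links comes from \cite{CDHS2}.

Let $T=SW$, where $S$ and $W$ are positive integers. For $y\in\R^{mT}$ write $y_j=\langle y,e_j\rangle$. The gates are $p_i=y_{iW}$ for $1\le i\le S$, and we set $p_0=60$. Define
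\begin{align*}
\ell_{i,j}(y)&=p_{i-1}-40-j/W-40\sqrt W\,y_{(i-1)W+j}\qquad(1\le j<W),\\
\ell_{i,W}(y)&=p_{i-1}-41-p_i .
\end{align*}
Let $\psi(0)=0$ and $\psi'(p)=2\min\{(p-1)^+,59\}$, and put
\begin{gather*}
M(y)=4\sum_{i=1}^S\max\{0,\ell_{i,1}(y),\dots,\ell_{i,W}(y)\},\qquad A(y)=|y|^2-\sum_{i=1}^S\psi(p_i)+M(y),\\
D=\big\{y:\ |y|\le240\sqrt S,\ \ y_j\ge-1/\sqrt W\ \ (1\le j\le T)\big\}.
\end{gather*}
The function $A$ is convex, because $\psi'$ is $2$-Lipschitz. On $D$ we have $\ell_{i,j}\le p_{i-1}$ and $\sum_{i\ge1}|p_i|\le240S$. Since $0\le\psi(p)\le118|p|$, it follows that
\begin{equation}\label{size}
|A|\le6\cdot10^4\,S\quad\text{on }D.
\end{equation}
The normal cone $\mathcal N_D(y)$ consists of the vectors $\beta_0y-\sum_j\beta_je_j$, with nonnegative multipliers that vanish on inactive constraints.

\begin{lemma}\label{lem:chain}
Let $y\in D$, $\xi\in\partial A(y)$, $n\in\mathcal N_D(y)$ and $\omega\in[\frac12,\frac32]$. If $|\xi+n-\omega y|\le1$, then $y_T>60$.
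\end{lemma}
\begin{proof}
Put $R=\xi+n-\omega y$ and $\varpi=2-\omega\in[\frac12,\frac32]$. Then
\[
R=\varpi y-\sum_i\psi'(p_i)e_{iW}+\xi_M+n,\qquad\xi_M=4\sum_{i,j}\alpha_{i,j}\nabla\ell_{i,j}\in\partial M(y).
\]
The weights $\alpha_{i,j}\ge0$ vanish on inactive pieces. They satisfy $\sum_j\alpha_{i,j}\le1$, with equality if the $i$th maximum is positive. We set $\alpha_{S+1,j}=0$.

We have $\langle n,y\rangle\ge0$ and $\langle\xi_M,y\rangle\ge M(y)-M(0)\ge-80$. If $|y|=240\sqrt S$, then
\[
\langle R,y\rangle\ge\tfrac12|y|^2-118\sqrt S\,|y|-80>|y|,
\]
which is impossible. Hence $\beta_0=0$.

Let $\varphi(p)=\varpi p-\psi'(p)$. The coordinate of $R$ at gate $i$ is
\begin{equation}\label{gate}
R_{iW}=\varphi(p_i)-\beta_{iW}-4\alpha_{i,W}+4\sum_j\alpha_{i+1,j}.
\end{equation}
Note that $\varphi\le\frac32$ on $(-\infty,60]$, that $\varphi(p)\le2-p/2$ on $[1,60]$, and that $\varphi(p)\ge p/2-118$ for $p\ge0$. If $p_i>14$, then $\beta_{iW}=0$, so $|\varphi(p_i)|\le5$. Consequently
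\begin{equation}\label{gap}
p_i\in[-1,14]\cup(60,246]\qquad(1\le i\le S).
\end{equation}

Next let $j<W$ and $l=(i-1)W+j$. Then $R_l=\varpi y_l-\beta_l-160\sqrt W\alpha_{i,j}$. If $\alpha_{i,j}>0$, then $\ell_{i,j}(y)\ge0$, so $40\sqrt W\,y_l\le206$. In all cases, therefore,
\[
160\sqrt W\,\alpha_{i,j}\le8/\sqrt W+|R_l| .
\]
Summing over $j$ and using the Cauchy--Schwarz inequality, we get $\sum_{j<W}\alpha_{i,j}\le9/160<1/16$ for every $i$.

Suppose now that $p_{i-1}\ge60$ and $p_i\le14$. Then $\ell_{i,W}(y)>0$, so $\alpha_{i,W}\ge15/16$. If $i<S$, then $\ell_{i+1,W}(y)<0$, so $\alpha_{i+1,W}=0$. By \eqref{gate},
\[
R_{iW}\le\tfrac32-\tfrac{15}4+\tfrac14=-2,
\]
a contradiction. Since $p_0=60$, induction and \eqref{gap} give $y_T=p_S>60$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(b)]
Put
\[
\Delta'=\min\{\Delta,1\},\qquad\eta=10\epsilon,\qquad S=\lfloor10^{-7}\Delta'/\eta^2\rfloor,\qquad W=\lfloor\sqrt G/250\rfloor .
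\]
Then $S,W\ge1$, and $T=SW$ is of order $\sqrt\zeta\,\Delta'/\epsilon^2$.

\emph{The instance.} We use the Klein model, the open unit ball of points $x=(\sigma,Y)\in\R\times\R^{mT}$. In it, hyperbolic and Euclidean convexity of sets coincide. Let $H=\{1+G\sigma\le0\}$ and
\[
h(x)=G\,d(x,H)=G\arsinh\frac{\Lambda(x)^+}{\sqrt{G^2-1}},\qquad\Lambda(x)=\frac{1+G\sigma}{\sqrt{1-|x|^2}} .
\]
Define the compact convex set
\[
\Omega=\big\{(\sigma,\eta y):\ y\in D,\ \ -\tfrac14\le G\sigma\le-\eta^2A(y)\big\}
\]
and the point $x^0=(-\eta^2A(0)/G,\,0)$, which does not depend on the $e_j$.

By \eqref{size}, on $D$ we have $\eta^2|A|\le0.006\Delta'$ and $\eta^2|y|^2\le0.0058\Delta'$. Hence on $\Omega$,
\[
|x|\le\tfrac1{10},\qquad\tfrac1{2G}\le d(x,H)\le\tfrac2G .
\]
The function $\Lambda$ increases with $\sigma$ on $\Omega$, so $\Lambda\le1+0.01\Delta'$ there. Since $\Lambda(x^0)\ge1-0.006\Delta'$, assumption (A2) holds.

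The two bounds on $\sigma$ are never active together, and $\Omega$ has nonempty interior. So every Euclidean normal vector to $\Omega$ at $(\sigma,\eta y)$ has the form
\begin{equation}\label{normal}
\big(\nu G-\nu',\ \eta(\nu\xi+n)\big),\qquad\nu,\nu'\ge0,\quad\nu\nu'=0,\quad\xi\in\partial A(y),\quad n\in\mathcal N_D(y).
\end{equation}

\emph{Critical points.} With $\omega_0=(1+G\sigma)/(1-|x|^2)$, the Euclidean gradient of $\Lambda$ is
\[
(1-|x|^2)^{-1/2}\,(G+\omega_0\sigma,\ \omega_0Y).
\]
On $\Omega$, the Euclidean gradient of $h$ is therefore $b\,(G,\omega Y)$, with $b\in[0.9,1.1]$ and $\omega\in[\frac12,\frac32]$.

Let $x=(\sigma,\eta y)$ be $\epsilon$-critical. The Euclidean norm of a covector at $x$ is at most $(1-|x|^2)^{-1}$ times its hyperbolic norm. By Lemma~\ref{lem:layer}, some vector \eqref{normal} lies within $6\epsilon$ of $b\,(G,\omega Y)$. The first coordinate gives $\nu'=0$ and $|\nu-b|\le\epsilon$. The remaining coordinates then give $\eta\,|\nu(\xi-\omega y)+n|\le7\epsilon$. Since $\nu\ge0.8$, Lemma~\ref{lem:chain} applies to $\xi$ and $n/\nu$. Thus every $\epsilon$-critical point has $y_T>60$.

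\emph{The oracle.} Let $0\le k<T$, $z=(z_\sigma,z_Y)$, $v=z_Y$ and $\gamma=\eta/G$. Suppose that the premise of \eqref{hide} holds. The point $x=(\sigma,\eta y)=P(z)$ minimizes $(1-\langle x,z\rangle)/\sqrt{1-|x|^2}$ over $\Omega$. Therefore $z-\vartheta x$ has the form \eqref{normal}, where
\[
\vartheta=\frac{1-\langle x,z\rangle}{1-|x|^2}\in[\tfrac12,\tfrac32].
\]
Since $|z|<1$, the first coordinate gives
\[
\nu\le2/G .
\]
This is where curvature limits the oracle: in Euclidean space a distant query can make $\nu$ arbitrarily large.

For $j>k$, the $e_j$-coordinate reads
\[
(\vartheta+2\nu+\beta_0)\,y_j=\langle z_Y,e_j\rangle/\eta-\nu\langle\xi-2y,e_j\rangle+\beta_j .
\]
Here $|\langle\xi-2y,e_j\rangle|\le160\sqrt W$, and $\beta_j>0$ only if $y_j<0$. It follows that $|y_j|\le642\sqrt W/G$. As $G\ge62500W^2$,
\begin{equation}\label{small}
40\sqrt W\,|y_j|<\frac1{2W}\qquad(j>k).
\end{equation}
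In particular $y_T<1$, so $x$ is not $\epsilon$-critical.

Let $\Omega'$ be obtained from $\Omega$ by deleting every piece $\ell_{i,j}$, every term $\psi(p_i)$ and every linear constraint of $D$ that involves some $e_l$ with $l>k+1$. This set is compact and convex, and it depends only on $e_1,\dots,e_{k+1}$. We check that $\Omega'$ and $\Omega$ coincide near $x$.

By \eqref{small}, the deleted constraints are inactive at $y$, and the deleted terms $\psi(p_i)$ vanish near $y$. Write $k+1=(i-1)W+j$ with $1\le j\le W$. For $j'>j$, the constant terms of $\ell_{i,j}$ and $\ell_{i,j'}$ differ by at least $1/W$, so \eqref{small} gives $\ell_{i,j'}(y)<\ell_{i,j}(y)$. It also shows that all pieces of later blocks are negative at $y$. So the deleted pieces are strictly inactive.

Thus $x$ is a local minimizer of $d(\cdot,z)$ on $\Omega'$. By convexity it is the unique nearest point of $\Omega'$ to $z$. This proves \eqref{hide} for $k=0,\dots,T-1$, and Lemma~\ref{lem:hide} with $Q=T$ finishes the proof.
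\end{proof}

The instance in (b) asks to maximize the distance from a fixed hyperplane over a convex body lying on one side of it. In Euclidean space this is a linear problem, which one projection solves to any accuracy. Moreover, the body has normalized diameter $O(\sqrt{\Delta'}+1/G)$. So the obstruction is present on arbitrarily small domains.

Finally, we return to the hypotheses of \cite{ABLS}, which place no bound on $G$.

\begin{corollary}
Let $L=\Delta=1$, drop (A3), and let $\epsilon$ be small. In Euclidean spaces, $O(\epsilon^{-2})$ proximal calls suffice to find an $\epsilon$-critical point. In hyperbolic spaces of curvature $-1$ and large dimension, every algorithm with success probability at least $1/2$ needs a constant times $\epsilon^{-3}$ calls in the worst case. It needs a constant times $\epsilon^{-5/2}$ calls even for DC programs, that is, with $g_1$ convex and $g_2=0$.
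\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:rppm} with $\kappa=0$, and Theorem~\ref{thm:low} with $\kappa=1$ and $\zeta=c/\epsilon$.
\end{proof}

\section{Conclusions}\label{sec:con}

Negative curvature multiplies the number of proximal steps needed for \eqref{prob} by $\zeta$, and R-PPM pays no more than this. Convexity of $g_1$ lowers the factor to $\sqrt\zeta$.

Three questions are not settled here. For convex $g_1$ and $\kappa\Delta$ much larger than $L$, our two bounds do not match. The lower bounds use a dimension that grows with the number of calls, and we do not know the complexity in fixed dimension. Lastly, the upper bounds apply to the manifold of positive definite matrices, but the lower bounds do not transfer automatically, since an algorithm may query points outside a hyperbolic submanifold.

\end{document}
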